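# Certifying Effective Mutual Information Under Distribution Shifts: Optimal Worst-Case Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh et al. (2025) proposed the effective mutual information difference (EMID) as a judge-free measure of how a multimodal large language model degrades under distribution shift. We ask how tightly its maximum over shifts of a given size can be bounded by any efficient method. Consider covariate shifts, responses of $L$ bits, and a model that equals the ground truth on the in-distribution support. A shift that moves mass $t$ off this support has EMID at most $tL+1$. We prove that, in the worst case over models given as circuits, no efficient method improves this trivial bound by a constant factor. It is NEXP-hard, under quasi-polynomial reductions, to distinguish a model whose EMID is never positive from one whose EMID reaches $(1-o(1))tL$ for every $t$. The harmful shifts change neither the visual nor the text marginal. Hence, unconditionally, no polynomial-time bound and no system of short robustness certificates separates the two cases. For channels given as full tables with $2^L$ outputs and many more inputs, we show under the exponential time hypothesis that no polynomial-time algorithm distinguishes secrecy capacity $o(L)$ from $(1-o(1))L$.

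## 1. Introduction

Multimodal large language models (MLLMs) are tuned on one distribution of queries and deployed on others. Oh et al. (2025) study the resulting degradation through *effective mutual information* (EMI): the information that the model's response carries about the query, minus the information that the true response carries. The drop in EMI under a shift is called EMID. They seek to characterize a model's maximum risk by bounding EMID in terms of Jensen–Shannon (JS) divergences, and they leave tighter bounds as an open direction.

The deployment distribution is rarely known in advance. A useful guarantee should therefore cover every shift of a given size. It should also be small for a model that really is robust. This leads to our question:

> ***How tight can an efficiently checkable bound on the maximum EMID be?***

We answer it in the worst case, up to lower-order terms. We give the analyst circuits for the model, the ground truth and the in-distribution (ID) queries. We also promise that the model is exactly correct on every ID query. The response length alone then gives the bound $tL+1$, where $t$ is the mass that a shift can move outside the ID support. We show that no efficient method can certify $(1-\varepsilon)tL$ for all models whose maximum risk is zero.

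The main difficulty is the size of the gap. A direct reduction from probabilistically checkable proofs (PCPs) spends almost the whole response on naming the proof positions that it reads. We remove this cost with a recursive algebraic fingerprint. Our contributions are as follows.

- We prove that distinguishing zero risk from asymptotically maximal risk is NEXP-hard for circuit models, under quasi-polynomial reductions. One construction works for all JS radii and preserves both modality marginals (Theorem 4.3).
- We deduce an unconditional lower bound for algorithms and proof systems that certify robustness (Corollary 4.4).
- Assuming the exponential time hypothesis (ETH), we show that the *more capable* order and the secrecy capacity of tabulated channels are hard to approximate, with an asymptotically optimal gap relative to the output length (Theorem 5.1).

## 2. Preliminary

**Queries and responses.** Logarithms have base two. A query is $\mathbf X=(X_v,X_t)$, where the visual and text parts are bit strings of fixed lengths. A response is $Y\in\{0,1\}^L$, with $L\ge2$. The ground truth $P_*(y|\mathbf x)$ and the model $P_\theta(y|\mathbf x)$ are conditional distributions. We write $P$ for the ID query distribution and $Q$ for a shifted one. All shifts are covariate shifts, so $P_*$ stays fixed.

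**Effective mutual information.** Let $I(Q\otimes K)$ be the mutual information of the joint law $Q(\mathbf x)K(y|\mathbf x)$.

**Definition 2.1 (EMI and EMID; Oh et al., 2025).**
$$
\mathrm{EMI}(Q)=I(Q\otimes P_\theta)-I(Q\otimes P_*),\qquad
\mathrm{EMID}(P,Q)=\mathrm{EMI}(P)-\mathrm{EMI}(Q).
$$

**Instances.** An *instance* consists of a Boolean circuit that samples $P$ and two circuits that compute the next-token probabilities of $P_*$ and $P_\theta$. Its *size* $S$ is the length of this description. An instance is *exact* if $P_\theta(\cdot|\mathbf x)=P_*(\cdot|\mathbf x)$ whenever $P(\mathbf x)>0$. An exact instance has zero excess instruction-tuning loss, and $\mathrm{EMI}(P)=0$.

## 3. Motivation

**The response length must enter the bound.** Theorems 4.5 and 4.6 of Oh et al. bound EMID without reference to $L$. They do not hold as stated, as the following example shows.

Let $X_v=X_t\in\{0,1\}^L$, let the true response be $X_t$, and let the model's response be constant. Under $Q$, let $X_t$ be uniform. Under $P$, let it be $0^L$ with probability $1/2$ and uniform otherwise. All the conditional distributions in those theorems agree, and both response distributions have zero conditional entropy. Their bounds are therefore at most $8\cdot2^{1/4}$, whereas
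$$\mathrm{EMID}(P,Q)=L-H(P)\ge L/2-1.$$
The failing step is the inequality $|H(P)-H(Q)|\le4D_{\rm JS}^{1/4}(P\|Q)$ in their appendix. We use their definitions but none of their bounds.

**A better bound could inspect the model.** The example does not exclude a tight bound that uses entropies, smoothness constants or a convex relaxation. For a judge score, the worst case over all shifts is attained at a single query, because the score is linear in $Q$. EMI instead vanishes at every single query. It is a difference of two concave functions of $Q$, and its worst case depends on how many responses fit together.

**Our position.** We study all efficient bounds at once. Hiding a satisfying assignment inside a query would give NP-hardness immediately. That obstacle is conditional, and it disappears when all queries can be inspected. We seek one that is unconditional for circuits and that persists, under ETH, for complete tables.

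## 4. Complexity-theoretic Analysis on MLLM Performance Gap

Section 4.1 gives the trivial bound, Section 4.2 shows its optimality, and Section 4.3 explains the construction. The remaining proofs are in Appendix A.

### 4.1 Maximum Risk and Its Trivial Bound

Let $h_2$ be the binary entropy, and put
$$\delta(t)=D_{\rm JS}(\mathrm{Ber}(0)\,\|\,\mathrm{Ber}(t))=h_2(t/2)-h_2(t)/2 .$$
This function increases strictly from $0$ to $1$ on $[0,1]$, so it parametrizes all JS radii. If $Q^*$ and $P$ have disjoint supports, then $(1-t)P+tQ^*$ is at JS divergence exactly $\delta(t)$ from $P$. The *maximum risk* is
$$R_t=\max\{\mathrm{EMID}(P,Q): D_{\rm JS}(P\|Q)\le\delta(t)\}.$$

**Lemma 4.1.** *Every exact instance satisfies $0\le R_t\le tL+1$.*

*Proof.* Taking $Q=P$ gives $R_t\ge0$. For the upper bound, let $B$ indicate that the query is outside the support of $P$. Data processing for JS divergence gives $t':=Q(B=1)\le t$. Let $I_0$ be the common mutual information of the two responses with the query given $B=0$. The chain rule gives
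$$I(Q\otimes P_*)\le1+(1-t')I_0+t'L,\qquad I(Q\otimes P_\theta)\ge(1-t')I_0.$$
Subtract, and use $\mathrm{EMI}(P)=0$. ∎

### 4.2 Optimal Hardness of Certifying EMID

**Definition 4.2 (Robust and Fragile Instances).** An exact instance is *robust* if
$$-L^{0.99}\le\mathrm{EMID}(P,Q)\le0\qquad\text{for every }Q.$$
It is *fragile* if there is a $Q^*$ with the same visual and text marginals as $P$, and with support disjoint from that of $P$, such that
$$\mathrm{EMID}\big(P,(1-t)P+tQ^*\big)\ge t\,(L-L^{0.99})\qquad\text{for every }t\in[0,1].$$

A robust model is at least as informative as the ground truth under every shift, and exceeds it by only $o(1)$ bits per token. A fragile model attains the leading term of Lemma 4.1 at every radius.

**Theorem 4.3 (Main Theorem).** *Let $\mathcal A$ be a language in NEXP. There is a deterministic algorithm that, given a string $z$ of length $n$, runs in time $2^{O(\log^2n)}$ and outputs an exact instance with $n\le L\le n^{O(1)}$. The instance is fragile if $z\in\mathcal A$ and robust if $z\notin\mathcal A$. All its next-token probabilities lie in $\{0,\frac12,1\}$.*

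Conversely, a nondeterministic exponential-time machine can guess a rational $Q$ and evaluate its EMID. Distinguishing fragile from robust instances is thus NEXP-complete under quasi-polynomial reductions. Since the time hierarchy applies to NEXP, the next statement needs no unproved assumption.

**Corollary 4.4 (No Short Certificates).** *Fix $t\in(0,1]$ and $\varepsilon\in(0,1)$. No nondeterministic algorithm with running time $2^{2^{o(\sqrt{\log S})}}$ has both of the following properties:*

1. *It accepts every robust instance.*
2. *It rejects every exact instance on which some shift preserving both marginals, of JS divergence at most $\delta(t)$, has EMID greater than $(1-\varepsilon)tL$.*

> **Implication.** Any upper bound on $R_t$ that is valid for all exact instances and computable in quasi-polynomial time exceeds $(1-\varepsilon)tL$ on infinitely many models whose true risk is zero. Supplying a polynomial-size proof with the model does not help. Neither does knowing that both modality marginals are unchanged.

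The hardness can be placed entirely in the model. If we drop the lower bound $-L^{0.99}$ from Definition 4.2, the ground truth can be a fixed copying task with erasures (Remark A.8).

### 4.3 Overview of the Construction

We start from a formula with up to $2^a$ variables that is either satisfiable or far from satisfiable. A query carries a label $c$, which selects clauses, and a satisfying answer to each selected clause. If the formula is satisfiable, a shift can draw all answers from one assignment. Otherwise the answers must vary with the label.

A response could expose this variation by reporting $J$ variables and their values. However, the names of the variables take $Ja$ bits and the values take only $J$. The gap is then at most about a $1/a$ fraction of the response.

Lemma A.2 replaces this report by a fingerprint. For a parameter $s$ much larger than $a$, all honest answers from one assignment use only $2^{O(a\log s)}$ fingerprints in total. Yet any set of $2^{s/2}$ fingerprints can account for only a short list of answers to each request. The construction repeatedly replaces a table by the table of one of its Taylor polynomials, halving the address length each time.

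In the unsatisfiable case, repeated fingerprints and a short hash of $c$ nearly separate any set of queries with distinct labels. In the satisfiable case, the same data have negligible entropy under the honest shift. A sequence of lossless condensers then fits the data into $L$ bits and keeps the comparison with the ground truth valid for every $Q$.

## 5. Consequences for Tabulated Channels

**Setup.** Now let $V$ and $W$ be complete stochastic matrices with a common input alphabet and $2^L$ outputs. Put
$$\Phi(Q)=I(Q\otimes V)-I(Q\otimes W).$$
The channel $W$ is *more capable* than $V$ if $\Phi\le0$ everywhere (Körner & Marton, 1977). With $V$ as the legitimate channel and $W$ as the eavesdropper's channel, the secrecy capacity is
$$C_s=\max_{Q_{UX}}\Big[\Phi(Q_X)-\mathbb E_U\,\Phi(Q_{X|U})\Big] \tag{1}$$
(Csiszár & Körner, 1978). It always lies in $[0,L]$.

**Theorem 5.1.** *Suppose that 3SAT cannot be solved in deterministic time $\exp\big((\log n)^{O(\log\log n)}\big)$, as ETH implies. Then no deterministic algorithm running in time polynomial, or quasi-polynomial, in the size of the matrices distinguishes these cases:*

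1. *$W$ is more capable than $V$, and $C_s\le L^{0.99}$.*
2. *$C_s\ge\max_Q\Phi(Q)\ge L-L^{0.99}$.*

> **Implication.** The estimate $L/2$ approximates secrecy capacity with additive error $L/2$. Under ETH, no polynomial-time algorithm guarantees error $(\frac12-\varepsilon)L$. The same holds for $\max_Q\Phi(Q)$, so even reading the model's behavior on every query does not make its maximum risk tractable.

The hard matrices have $2^{L^{O(\log L)}}$ inputs. The gap is optimal relative to the output alphabet, and we do not claim optimality relative to the input alphabet.

## 6. Related Works

**MLLMs under distribution shifts.** EMI, EMID and the goal of characterizing maximum risk come from Oh et al. (2025). Billa (2026) bounds the loss of decoder-accessible information by a Wasserstein distance under Lipschitz assumptions. These works compare a given pair of distributions. We study the computation of guarantees that hold over a whole ball of shifts.

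**Complexity of comparing information.** At a fixed input law, comparing the output entropies of two circuits is complete for statistical zero knowledge (Goldreich & Vadhan, 1999). The closest predecessor of Theorem 4.3 is due to Yasuoka & Terauchi (2010). They show that comparing the Shannon leakage of two *deterministic* loop-free programs over all input laws is coNP-complete. Our theorem shows that with randomized responses the problem becomes coNEXP-hard, even with a nearly maximal gap.

For tables, $\Phi$ is concave exactly when $V$ is less noisy than $W$ (van Dijk, 1997), and Salek & Hayashi (2026) study optimization without this concavity. Bruno & Vaccaro (2026) prove that the related information bottleneck Lagrangian is NP-hard to approximate to inverse-polynomial additive error. We know of no earlier result for tabulated channels whose gap is asymptotically the entire output length.

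**Codes and proof composition.** Lemma A.1 is a variant of the expansion theorem of Kalev & Ta-Shma (2022) for multiplicity codes. Its proof follows their differential-equation method, which builds on Kopparty (2015). Kopparty et al. (2018) use multivariate derivatives for local list recovery. Evaluation through tables modulo small primes is due to Kedlaya & Umans (2011), and the use of extractors as samplers to Zuckerman (1997). Curves through the requested points are standard in PCPs (Arora et al., 1998), and our recursion resembles the repeated composition of Dinur et al. (2015). What we add is a fingerprint whose honest range is far smaller than the sets against which it is sound, and its conversion into an optimal information gap.

## 7. Discussion

For exact circuit models, we determined the leading term of the best efficiently certifiable worst-case bound on EMID. It is the trivial term $tL$, even when the true risk is zero.

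**Practical implication.** A useful certificate must restrict the models or the shifts. For example, Kullback–Leibler (KL) balls behave differently from JS balls. For $Q\ll P$, the standard identity
$$I(Q\otimes K)=\mathbb E_Q D_{\rm KL}(K(\cdot|\mathbf x)\|PK)-D_{\rm KL}(QK\|PK)$$
holds, where $PK$ and $QK$ are the output laws. By data processing, EMID is within $D_{\rm KL}(Q\|P)$ of an affine function of $Q$. For tables, a convex program therefore approximates the maximum over a KL ball to within its radius.

**Limitation and future work.** Our models are built by a reduction, and we make no claim that trained MLLMs are hard instances. The harmful shifts may need exponentially long descriptions. The theorem does not concern estimating EMID on a given test distribution. The exponent $0.99$ and the size at which the asymptotics begin are not optimized. We do not know whether the reduction can be made polynomial-time with the same gap.

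## Impact Statement

This work is theoretical. It shows that general robustness guarantees based on EMID require assumptions about the model or the shift, which anyone relying on such a guarantee should examine.

# Appendix

## A. Full Proofs

### A.1 Cited results

A 3CNF formula is *$\gamma$-unsatisfiable* if every assignment violates at least a $\gamma$ fraction of its clauses.

**Fact 1 (PCP theorem; Babai et al., 1991; Arora et al., 1998; see Arora & Barak, 2009, Chapter 11).** For every $\mathcal A\in\mathrm{NEXP}$ there are $\gamma>0$ and a polynomial-time map from $z\in\{0,1\}^n$ to a circuit describing a 3CNF formula $\varphi$. The circuit returns a clause given its index. The formula has $2^a$ clauses and at most $2^a$ variables, with $a\le n^{O(1)}$. It is satisfiable if $z\in\mathcal A$ and $\gamma$-unsatisfiable otherwise. For $\mathcal A=\mathrm{3SAT}$, one can take $a=O(\log n)$.

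Give each clause four slots by repeating literals. For clauses $\mathbf e\in[2^a]^J$ and slots $\omega\in[4]^J$, let $U(\mathbf e,\omega)$ be the list of selected variables. An *answer* $\alpha$ to $\mathbf e$ gives a satisfying assignment to each of the $J$ clauses separately. Write $\alpha_\omega\in\{0,1\}^J$ for the values it gives to the selected variables.

**Fact 2 (Parallel repetition; Raz, 1998; Holenstein, 2007).** For each $\gamma>0$ there is $\kappa>0$ with the following property. If $\varphi$ is $\gamma$-unsatisfiable, then for all maps $\mathbf e\mapsto\alpha(\mathbf e)$ and $U\mapsto\beta(U)$, and uniform $\mathbf e,\omega$,
$$\Pr\big[\alpha(\mathbf e)_\omega=\beta(U(\mathbf e,\omega))\big]\le2^{-\kappa J}.$$
This is parallel repetition for the clause–variable game, whose value is at most $1-\gamma/4$.

**Fact 3 (Extractors; Guruswami et al., 2009, Theorem 1.5).** For even $k\le\ell$ there is a polynomial-time map
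$$\mathrm{Ext}:\{0,1\}^\ell\times\{0,1\}^{O(\log\ell)}\to\{0,1\}^{k/2}$$
whose output is within total variation $1/32$ of uniform for every source of min-entropy at least $k$ and an independent uniform seed.

Consequently, if $\mathcal B$ has density at most $1/32$, fewer than $2^k$ strings $c$ satisfy $\Pr_\eta[\mathrm{Ext}(c,\eta)\in\mathcal B]>1/16$. Otherwise the uniform source on those strings would contradict Fact 3.

**Fact 4 (Lossless condensers; Guruswami et al., 2009, Theorem 3.3).** For positive integers $\nu,u,b,s$ there is a map
$$\mathrm{Cond}_b:\{0,1\}^\nu\times\{0,1\}^{b+s}\to\{0,1\}^{u(b+s)},$$
computable in time polynomial in these integers, such that for a uniform seed $\zeta$,
$$\mathbb E_\zeta|\mathrm{Cond}_b(A,\zeta)|\ge(1-\nu u2^{-s})|A|\qquad\text{whenever }|A|\le2^{ub}.$$
This is their Parvaresh–Vardy expander with field size $2^{b+s}$, power parameter $2^b$ and $u$ output coordinates.

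### A.2 Fingerprints with a small honest range

For a univariate polynomial $g$, write $\mathrm{jet}_\tau g=(g(\tau),g'(\tau),\dots,g^{(s-1)}(\tau))$.

**Lemma A.1.** *Let $q$ be prime and $1\le D\le q$. Let $\mathcal T\subseteq\mathbb F_q\times\mathbb F_q^s$ with $|\mathcal T|<2^s$. At most $s|\mathcal T|$ polynomials $g$ of degree less than $D$ satisfy $(\tau,\mathrm{jet}_\tau g)\in\mathcal T$ for at least $sD$ values of $\tau$.*

*Proof.* Assume that $\mathcal T$ is nonempty. Multilinear polynomials in $y_0,\dots,y_{s-1}$ form a space of dimension $2^s$. So some nonzero multilinear $\Psi_0$ vanishes on the second component of every element of $\mathcal T$.

While $\Psi_i$ is nonconstant, let $k_i$ be the largest index of a variable in it, and write
$$\Psi_i=y_{k_i}\Psi_{i+1}+B_i,$$
where $\Psi_{i+1}\ne0$ and $B_i$ involve only variables of smaller index. After at most $s$ steps we reach a nonzero constant. The polynomial $\Psi_i[g]:=\Psi_i(g,g',\dots,g^{(s-1)})$ has degree less than $sD$.

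Let $g$ be as in the statement. Then $\Psi_0[g]=0$, since it has at least $sD$ roots. Choose $i<s$ with $\Psi_i[g]=0$ and $\Psi_{i+1}[g]\ne0$. Then choose $\tau$ with $(\tau,\mathrm{jet}_\tau g)\in\mathcal T$ and $\Psi_{i+1}[g](\tau)\ne0$.

Differentiate $\Psi_i[g]=0$ a total of $r\ge1$ times. This expresses $\Psi_{i+1}[g]\,g^{(k_i+r)}$ as a polynomial in $g,\dots,g^{(k_i+r-1)}$ that depends only on $i$ and $r$. Hence $(i,\tau,\mathrm{jet}_\tau g)$ determines every derivative of $g$ at $\tau$. Since $\deg g<q$ and $q$ is prime, it determines $g$. There are at most $s|\mathcal T|$ such triples. ∎

Let $s$ be a sufficiently large power of two. Put $J=s^5$ and $N_d=s^{8\cdot2^d}$. At *level* $d$, a *table* is a string $w\in\{0,1\}^{N_d}$, and a *request* is a list $U\in[N_d]^J$, with repetitions allowed.

**Lemma A.2 (Fingerprints).** *For $0\le d\le\log s$ there is a scheme of the following form. Each request has a set of valid openings, which are bit strings of a fixed length. A valid opening $\pi$ has a value in $\{0,1\}^J$. For each $\sigma\in\{0,\dots,s^{16}-1\}^d$ it also has a fingerprint $Z_\sigma(\pi)\in\{0,1\}^{s^8}$. The length of an opening, and the time to compute validity, values and fingerprints, are $s^{O(d+1)}$. Moreover:*

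*(a) For every table $w$ there is a set $\mathcal S_w$ of size at most $s^{34\cdot2^d}$ such that every request $U$ has a valid opening with value $w|_U$ and with all its fingerprints in $\mathcal S_w$.*

*(b) For every set $\mathcal S$ with $|\mathcal S|\le2^{s/2}$ and every request $U$, there is a list $\Lambda_d(U)$ of size at most $s^{17d}|\mathcal S|$ that contains the value of every valid opening $\pi$ for $U$ with $\Pr_\sigma[Z_\sigma(\pi)\in\mathcal S]>d/s$.*

*Proof.* We use induction on $d$. At level $0$, every $\pi\in\{0,1\}^{s^8}$ is a valid opening, with value $\pi|_U$ and fingerprint $\pi$. Take $\mathcal S_w=\{w\}$ and $\Lambda_0(U)=\{\pi|_U:\pi\in\mathcal S\}$.

*Construction.* Let $d\ge1$ and $\mu=2^d\le s$. Let $q$ be the least prime above $s^{16}$, so that $q\le s^{17}$, and put $D=s^{14}$. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$, and identify $[N_d]$ with $\{0,\dots,s^8-1\}^\mu\subseteq\mathbb F_q^\mu$.

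Given $U$, let $\Gamma:\mathbb F_q\to\mathbb F_q^\mu$ be the curve of degree less than $J$ with $\Gamma(i)=U_i$ for $i\in[J]$. For $0\le\tau<s^{16}$, define the polynomial curve
$$\Gamma_\tau(v)=\big(\Gamma(\tau+v)-\Gamma(\tau)\big)\bmod v^s.$$

We use the triples $(r,\mathbf y,i)\in[s^2]\times\{0,\dots,s^2-1\}^\mu\times[s]$ as addresses at level $d-1$. They fit, because their number is at most $s^{2\mu+4}\le s^{4\mu}=N_{d-1}$. The *derived request* $U_\tau$ lists, in a fixed order, the addresses
$$\big(r,\ \Gamma_\tau(v)\bmod r,\ i\big),\qquad 0\le v<s^2,\quad r\le s^2\text{ prime},\quad i\in[s].$$
Here $\Gamma_\tau(v)$ is evaluated over $\mathbb F_q$ and then reduced coordinatewise as an integer vector. There are at most $J$ entries, and we pad the list to length $J$.

Define $\mathrm{Dec}:\{0,1\}^J\to\mathbb F_q^s$ as follows.

1. For each $(v,r)$, read the $s$ corresponding bits as an integer modulo $r$.
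2. For each $v$, find the least nonnegative integer with these residues, and reduce it modulo $q$.
3. Interpolate these $s^2$ values by a polynomial of degree less than $s^2$, and output its jet at $0$.

An opening for $U$ is $\pi=(g,(\pi_\tau)_{0\le\tau<s^{16}})$, where $g\in\mathbb F_q[v]$ has degree less than $D$. It is valid if $g(1),\dots,g(J)$ are bits, each $\pi_\tau$ is a valid opening for $U_\tau$ at level $d-1$, and
$$\mathrm{Dec}(\text{value of }\pi_\tau)=\mathrm{jet}_\tau g\qquad\text{for every }\tau. \tag{2}$$
Its value is $(g(1),\dots,g(J))$, and its fingerprints are $Z_{(\tau,\sigma')}(\pi)=Z_{\sigma'}(\pi_\tau)$. Each level multiplies the length and running time by $s^{16}$ and adds $s^{O(1)}$, which gives the stated bounds.

*Proof of (a).* Let $f$ be the polynomial over $\mathbb F_q$ with individual degrees less than $s^8$ that extends $w$. For $\mathbf p\in\mathbb F_q^\mu$, let $f_{\mathbf p}(\mathbf y)$ be the part of $f(\mathbf p+\mathbf y)$ of total degree less than $s$. Regard it as an integer polynomial with coefficients in $\{0,\dots,q-1\}$.

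Define a table $w_{\mathbf p}$ at level $d-1$. Its entry at $(r,\mathbf y,i)$ is the $i$th binary digit of $f_{\mathbf p}(\mathbf y)\bmod r$, and its unused entries are zero. This table depends only on $w$ and $\mathbf p$, and not on the request. Put $\mathcal S_w=\bigcup_{\mathbf p}\mathcal S_{w_{\mathbf p}}$. Then
$$|\mathcal S_w|\le q^\mu s^{17\mu}\le s^{34\mu}.$$

Given $U$, take $g=f\circ\Gamma$. Its degree is less than $\mu s^8J\le D$, and its value is $w|_U$. For each $\tau$, put $\mathbf p=\Gamma(\tau)$, and let $\pi_\tau$ be the opening for $U_\tau$ that induction provides for the table $w_{\mathbf p}$. All fingerprints then lie in $\mathcal S_w$. It remains to check (2).

For $\mathbf y\in\{0,\dots,q-1\}^\mu$ we have
$$0\le f_{\mathbf p}(\mathbf y)<(\mu+1)^sq^s\le q^{2s}.$$
By Chebyshev's estimate, the product of the primes up to $s^2$ is $2^{\Omega(s^2)}$, which exceeds $q^{2s}$ for large $s$. So step 2 of Dec recovers the values $f_{\mathbf p}(\Gamma_\tau(v))$ in $\mathbb F_q$. The polynomial $f_{\mathbf p}\circ\Gamma_\tau$ has degree at most $(s-1)^2$, so step 3 recovers it. Finally, $\Gamma(\tau+v)-\mathbf p$ has no constant term, and therefore
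$$f_{\mathbf p}(\Gamma_\tau(v))\equiv f(\Gamma(\tau+v))=g(\tau+v)\pmod{v^s}.$$
This proves (2).

*Proof of (b).* Put
$$\mathcal T=\{(\tau,\mathrm{Dec}(\beta)):0\le\tau<s^{16},\ \beta\in\Lambda_{d-1}(U_\tau)\}.$$
Then $|\mathcal T|\le s^{17d-1}|\mathcal S|<2^s$, since $17\log^2s<s/2$ for large $s$.

Suppose that a valid opening has $\Pr_\sigma[Z_\sigma(\pi)\in\mathcal S]>d/s$. By averaging, at least a $1/s$ fraction of the $\tau$ satisfy $\Pr_{\sigma'}[Z_{\sigma'}(\pi_\tau)\in\mathcal S]>(d-1)/s$. There are at least $s^{15}=sD$ such $\tau$. For each of them, induction and (2) give $(\tau,\mathrm{jet}_\tau g)\in\mathcal T$. By Lemma A.1, at most $s|\mathcal T|\le s^{17d}|\mathcal S|$ polynomials $g$ are possible. Let $\Lambda_d(U)$ consist of the corresponding values. ∎

### A.3 From a formula to records

Fix $\gamma>0$ and a formula $\varphi$ as in Fact 1. Let $m=2^d\ge a$ be sufficiently large in terms of $\gamma$. From now on,
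$$s=m^4,\quad J=s^5,\quad M=s^6,\quad k=s^{12},\quad \ell=s^{13},\quad T=32\ell/s,\quad\lambda=2^{-s/2}.$$
Since $2^a\le N_d$, we can regard the variables of $\varphi$ as addresses at level $d$.

A *challenge* is a tuple $(\mathbf e,\omega_1,\dots,\omega_M)$ with $\mathbf e\in[2^a]^J$ and $\omega_i\in[4]^J$. It takes $Ja+2JM\le k/2$ bits, so we can read each output of Ext as a challenge.

A *record* $\xi$ consists of a *label* $c\in\{0,1\}^\ell$ and the following data for every extractor seed $\eta$, where $(\mathbf e,\omega_1,\dots,\omega_M)$ is the challenge $\mathrm{Ext}(c,\eta)$:

- an answer $\alpha$ to $\mathbf e$;
- for each $i\in[M]$, a valid opening $\pi_{\eta,i}$ for $U(\mathbf e,\omega_i)$ with value $\alpha_{\omega_i}$.

Records have a fixed length $n_0\le2^{O(\log^2m)}$. They can be recognized in time $2^{O(\log^2m)}|\varphi|^{O(1)}$, where $|\varphi|$ is the size of the circuit describing $\varphi$.

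A *probe* is a triple $\sigma=(\eta,i,\sigma')$, which takes $\rho=O(\log^2m)$ bits. We put $Z_\sigma(\xi)=Z_{\sigma'}(\pi_{\eta,i})$.

**Lemma A.3.** *(a) If $\varphi$ is satisfiable, there is a set $\mathcal S^*$ of size at most $s^{34m}$ such that every label $c$ has a record $\xi_c$ with $Z_\sigma(\xi_c)\in\mathcal S^*$ for all $\sigma$.*

*(b) If $\varphi$ is $\gamma$-unsatisfiable and $|\mathcal S|\le2^{s/2}$, then fewer than $2^k$ labels have a record $\xi$ with $\Pr_\sigma[Z_\sigma(\xi)\in\mathcal S]>1/2$.*

*Proof.* For (a), take every answer from one satisfying assignment, and apply Lemma A.2(a) to that assignment padded with zeros.

For (b), Lemma A.2(b) gives lists $\Lambda_d(U)$ of size at most $2^s$. Put
$$p(\mathbf e)=\max_\alpha\Pr_\omega\big[\alpha_\omega\in\Lambda_d(U(\mathbf e,\omega))\big].$$
The lists are covered by $2^s$ maps $U\mapsto\beta(U)$. Hence Fact 2 gives $\mathbb E\,p(\mathbf e)\le2^{s-\kappa J}\le2^{-s}$.

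Call a challenge *bad* if some answer $\alpha$ has $\alpha_{\omega_i}\in\Lambda_d(U(\mathbf e,\omega_i))$ for at least $M/4$ indices $i$. By Markov's inequality, $p(\mathbf e)>1/8$ with probability at most $8\cdot2^{-s}$. For any other $\mathbf e$, apply Hoeffding's inequality to each of its at most $7^J$ answers. The probability of a bad challenge is thus at most
$$8\cdot2^{-s}+7^Je^{-M/32}\le1/32.$$

By Fact 3, all but fewer than $2^k$ labels produce a bad challenge for at most $1/16$ of the seeds. Take any record with such a label. An opening whose value is outside its list has its fingerprint in $\mathcal S$ with probability at most $d/s$. Therefore
$$\Pr_\sigma[Z_\sigma(\xi)\in\mathcal S]\le\frac1{16}+\frac14+\frac ds\le\frac12.\qquad∎$$

We use Fact 4 with $u=s^{10}$ and $\nu=s^{22}$, padding inputs with zeros. Its loss $\nu u2^{-s}$ is then at most $\lambda$. Let $C_0=\mathrm{Cond}_{2s^2}$. This condenser applies to sets of size up to $2^{2k}$ and outputs at most $3k$ bits.

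A *block* $\boldsymbol\sigma$ consists of $T$ independent uniform probes. Write $Z_{\boldsymbol\sigma}(\xi)$ for the list of their fingerprints, and $c(\xi)$ for the label of $\xi$.

**Lemma A.4.** *Suppose that $\varphi$ is $\gamma$-unsatisfiable. If $A$ is a set of records with distinct labels, then*
$$\mathbb E_{\boldsymbol\sigma,\zeta_0}\Big|\big\{\big(C_0(c(\xi),\zeta_0),Z_{\boldsymbol\sigma}(\xi)\big):\xi\in A\big\}\Big|\ge(1-2\lambda)|A|.$$

*Proof.* Draw $\xi$ uniformly from $A$. Let $A_i$ be the set of records in $A$ that agree with $\xi$ on the first $i$ probes. Given those probes and their outcomes, $\xi$ is uniform on $A_i$. Call step $i+1$ *successful* if $|A_i|<2^{k+2}$ or $|A_{i+1}|\le2^{-s/4}|A_i|$.

Suppose that $|A_i|\ge2^{k+2}$. Let $\mathcal S$ consist of the strings that, for some probe, are the fingerprint of more than a $2^{-s/4}$ fraction of $A_i$. Then $|\mathcal S|\le2^{\rho+s/4}\le2^{s/2}$. By Lemma A.3(b), at least three quarters of the records in $A_i$ have a fingerprint outside $\mathcal S$ with probability at least $1/2$. Such a fingerprint makes the step successful. Thus every step succeeds with conditional probability at least $3/8$.

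By the Azuma–Hoeffding inequality, at least $T/8=4\ell/s$ steps succeed, except with probability $e^{-T/8}\le\lambda$. In that event $|A_T|<2^{k+2}$. Indeed, otherwise every successful step shrinks the set, and $|A_T|\le2^{-\ell}|A|\le1$.

So, in expectation, at least $(1-\lambda)|A|$ records lie in fibers of $Z_{\boldsymbol\sigma}$ of size less than $2^{k+2}$. Apply Fact 4 for $C_0$ to the labels in each such fiber, and sum. ∎

### A.4 From counting to mutual information

The next lemma has a multiplicative error. This is what allows EMID to be exactly nonpositive, even for shifts of very small entropy.

**Lemma A.5.** *Let $F$ be a function on a finite set, and let $G$ be a random function on that set. Suppose that $\mathbb E|G(A)|\ge(1-\epsilon)|A|$ for every set $A$ on which $F$ is injective. Then every random element $\xi$ independent of $G$ satisfies*
$$H(G(\xi)\mid G)\ge(1-5\epsilon)H(F(\xi)).$$

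*Proof.* We can generate $\xi$ in two stages. First draw one representative from each fiber of $F$, according to the conditional law of $\xi$. Then independently choose the fiber according to the law of $F(\xi)$. Conditioning on the representatives cannot increase the left side. We may therefore assume that $F$ is injective on the support of $\xi$.

List the support as $\xi_1,\xi_2,\dots$, with probabilities $p_1\ge p_2\ge\cdots$. Let $\chi_i$ indicate that $G(\xi_i)=G(\xi_{i'})$ for some $i'<i$. Then $\chi_1=0$, and the hypothesis gives
$$\sum_{i=2}^r\mathbb E\chi_i\le\epsilon r\le2\epsilon(r-1)\qquad(r\ge2). \tag{3}$$

Fix $G$, and consider one of its fibers, of total probability $p$. Its first element $i$ contributes $p_i\log(p/p_i)\le(p-p_i)\log e$ to $H(\xi\mid G(\xi))$. Each later element $i$ contributes at most $p_i\log(1/p_i)$. Hence
$$H(\xi\mid G(\xi),G)\le\sum_{i\ge2}\mathbb E\chi_i\cdot p_i\log(e/p_i).$$
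The weights $p_i\log(e/p_i)$ are nonincreasing in $i$. Summation by parts with (3) bounds the right side by $2\epsilon\sum_{i\ge2}p_i\log(e/p_i)$. Since $p_i\le1/2$ for $i\ge2$, this is at most $2(1+\log e)\epsilon H(\xi)\le5\epsilon H(\xi)$. Subtracting from $H(\xi)=H(F(\xi))$ proves the claim. ∎

Put $L_j=\ell+js^{11}$. For $1\le j\le m+2$, let $C_j=\mathrm{Cond}_{s^3+(j-1)s}$. This condenser applies to sets of size up to $2^{L_{j-1}}$ and outputs $L_j$ bits.

Let $\Omega$ consist of independent blocks $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_{m+2}$ and independent condenser seeds $\zeta_0,\dots,\zeta_{m+2}$. For a record $\xi$ with label $c$, define
$$
\mathbf Z_j=\big(Z_{\boldsymbol\sigma_1}(\xi),\dots,Z_{\boldsymbol\sigma_j}(\xi)\big),
$$
$$
Y_j=C_j\big((c,\mathbf Z_j),\zeta_j\big),\qquad
\hat Y_j=C_j\big((C_0(c,\zeta_0),\mathbf Z_j),\zeta_j\big).
$$
The inputs to $C_j$ have at most $\ell+(m+2)Ts^8\le\nu$ bits. For a random record independent of $\Omega$, put $I_j=H(Y_j\mid\Omega)$ and $\hat I_j=H(\hat Y_j\mid\Omega)$.

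**Lemma A.6.** *For every distribution on records and every $1\le j\le m+1$,*
$$I_j\ge(1-\tfrac1m)H(c),\qquad I_{j+1}\ge(1-\tfrac1m)\hat I_j. \tag{4}$$
*If $\varphi$ is $\gamma$-unsatisfiable, then also*
$$\hat I_{j+1}\ge(1-\tfrac1m)\max\{I_j,H(c)\}. \tag{5}$$

*Proof.* Each inequality follows from Lemma A.5 with $\epsilon\le3\lambda$, since $15\lambda\le1/m$. We check its hypothesis in each case.

A set of records with distinct labels has size at most $2^\ell\le2^{L_{j-1}}$, and it gives distinct inputs $(c,\mathbf Z_j)$ to $C_j$. Fact 4 yields the first inequality of (4).

For the second, fix $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_j,\zeta_0,\zeta_j$. If $\hat Y_j$ is injective on $A$, then $|A|\le2^{L_j}$. The inputs $(c,\mathbf Z_{j+1})$ are also distinct on $A$, because they determine $\hat Y_j$. Apply Fact 4 to $C_{j+1}$, then Lemma A.5, and average over the fixed seeds.

For (5), fix only $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_j,\zeta_j$. Suppose that $Y_j$ or $c$ is injective on $A$. In either case $|A|\le2^{L_j}$, and records of $A$ with the same $\mathbf Z_j$ have distinct labels. Apply Lemma A.4 within each fiber of $\mathbf Z_j$, using the fresh seeds $\boldsymbol\sigma_{j+1}$ and $\zeta_0$. The expected number of distinct inputs $(C_0(c,\zeta_0),\mathbf Z_{j+1})$ is at least $(1-2\lambda)|A|$. Fact 4 for $C_{j+1}$ gives $\mathbb E|\hat Y_{j+1}(A)|\ge(1-3\lambda)|A|$. Apply Lemma A.5 and average. ∎

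### A.5 Proof of the main theorem

**Theorem A.7 (Theorem 4.3 with Parameters).** *Let $m\ge a$ be a power of two that is sufficiently large in terms of $\gamma$. In time $2^{O(\log^2m)}|\varphi|^{O(1)}$ one can construct an exact instance with query length $2^{O(\log^2m)}$, response length $m^{52}\le L\le2m^{52}$, and next-token probabilities in $\{0,\frac12,1\}$. It is fragile if $\varphi$ is satisfiable and robust if $\varphi$ is $\gamma$-unsatisfiable.*

*Proof.* *Queries.* The text is $X_t=(c,\mathrm{pad})\in\{0,1\}^\ell\times\{0,1\}^{n_0+1}$, and the image is $X_v\in\{0,1\}^{n_0+1}$. A query is *special* if $X_v\oplus\mathrm{pad}=(1,\xi)$ for a record $\xi$ with label $c$. Otherwise it is *ordinary*. Under $P$, the text is uniform and $X_v=\mathrm{pad}$. Thus every ID query is ordinary.

*Responses.* On an ordinary query, both the model and the ground truth return $(0,c)$. On a special query, both draw independent uniform $j,j'\in[m]$ and $\Omega$, and return
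$$(1,\ j,\ j',\ \Omega,\ \text{payload}).$$
The model's payload is $\hat Y_{j+1}$. The true payload is $Y_j$ if $j'\ne1$, and is empty if $j'=1$. All responses are padded with zeros to length
$$L=1+2\log m+|\Omega|+L_{m+2}.$$

Every token is a fair bit or a function of the query and the earlier tokens. These functions are computable within the stated time, and the instance is exact. The seed length is $|\Omega|=(m+2)T\rho+O(ms^3)=O(\ell/m)$. Since $\ell=m^{52}$,
$$L=\ell+O(\ell/m),\qquad \ell/m=\ell^{51/52}=o(L^{0.99}). \tag{6}$$

*A formula for EMID.* The first response bit reveals whether the query is special, and the two responses agree on ordinary queries. On special queries, $(j,j',\Omega)$ is independent of the query, and together with the query it determines the payload. The chain rule gives, for every $Q$,
$$\mathrm{EMID}(P,Q)=Q(\text{special})\cdot\frac1m\sum_{j=1}^m\Big[(1-\tfrac1m)I_j-\hat I_{j+1}\Big]. \tag{7}$$
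Here the entropies refer to the law of the record given that the query is special. If $Q(\text{special})=0$, the EMID is zero.

*The unsatisfiable case.* By (5), every term of (7) is nonpositive. By (4), $\hat I_{j+1}\le I_{j+2}+L/m$. Hence
$$\frac1m\sum_{j=1}^m\Big[\hat I_{j+1}-(1-\tfrac1m)I_j\Big]\le\frac{2L}m+\frac1m\sum_{j=1}^m(I_{j+2}-I_j)\le\frac{4L}m.$$
By (6), this is at most $L^{0.99}$ for large $m$. The instance is robust.

*The satisfiable case.* Take the records $\xi_c$ of Lemma A.3(a). Under $Q^*$, let the text be uniform and put $X_v=\mathrm{pad}\oplus(1,\xi_c)$. Both modality marginals are uniform under $Q^*$, as they are under $P$. Every query in the support of $Q^*$ is special, so the two supports are disjoint.

The label is uniform, so (4) gives $I_j\ge(1-1/m)\ell$. Given $\Omega$, the string $\hat Y_{j+1}$ is determined by at most $3k$ bits and at most $(m+1)T$ elements of $\mathcal S^*$. Therefore
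$$\hat I_{j+1}\le3k+(m+1)T\cdot34m\log s=O\Big(\frac{\ell\,m^2\log m}{s}\Big)=O(\ell/m).$$
For $Q=(1-t)P+tQ^*$, equations (6) and (7) now give
$$\mathrm{EMID}(P,Q)\ge t\big(L-O(\ell/m)\big)\ge t\,(L-L^{0.99}).$$
The instance is fragile. ∎

*Proof of Theorem 4.3.* Apply Fact 1. Then apply Theorem A.7 with the least admissible $m\ge\max\{a,n\}$, which is $n^{O(1)}$. ∎

**Remark A.8 (A Fixed Ground Truth).** Call a query *flagged* if the first bit of $X_v\oplus\mathrm{pad}$ is $1$. Use the randomized response format on all flagged queries, and increase $L$ by one. Let the true payload be $c$, erased when $j'=1$. This ground truth depends on $m$ but not on $\varphi$. Let the model's payload be $(1,\hat Y_{j+1})$ on special queries and $(0,c)$ on the other flagged queries.

Suppose that $\varphi$ is $\gamma$-unsatisfiable. Condition on the query being flagged, and let $B$ indicate that it is special. By (5), the model's information is at least
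$$H(B)+(1-\tfrac1m)H(c\mid B)\ge(1-\tfrac1m)H(c).$$
The right side is the ground truth's information, so $\mathrm{EMID}(P,Q)\le0$ for every $Q$. If $\varphi$ is satisfiable, the same $Q^*$ shows that the instance is fragile.

### A.6 Proof of the consequences

*Proof of Corollary 4.4.* Suppose that such an algorithm exists. Let $\mathcal A\in\mathrm{NEXP}$, and run the algorithm on the instance from Theorem 4.3. Its size is $S\le2^{O(\log^2n)}$, so the total time is $2^{n^{o(1)}}$.

For large $n$ we have $L^{0.99}<\varepsilon L$, so the algorithm accepts exactly when $z\notin\mathcal A$. Thus
$$\mathrm{coNEXP}\subseteq\mathrm{NTIME}(2^n)\subseteq\mathrm{NEXP}.$$
Taking complements gives $\mathrm{NEXP}\subseteq\mathrm{coNEXP}$, and hence $\mathrm{NEXP}\subseteq\mathrm{NTIME}(2^n)$. This contradicts the nondeterministic time hierarchy theorem (Seiferas et al., 1978). ∎

*Proof of Theorem 5.1.* Apply Fact 1 to a 3SAT instance of length $n$, and then apply Theorem A.7 with $m=\Theta(\log n)$. Queries and responses have length $(\log n)^{O(\log\log n)}$. We can therefore write the complete matrices $V=P_*$ and $W=P_\theta$ in time $\exp\big((\log n)^{O(\log\log n)}\big)$. Any quasi-polynomial function of their size obeys a bound of the same form.

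Since $\mathrm{EMI}(P)=0$, we have $\Phi(Q)=\mathrm{EMID}(P,Q)$. If the formula is unsatisfiable, then $-L^{0.99}\le\Phi\le0$ everywhere. So $W$ is more capable than $V$, and (1) gives $C_s\le L^{0.99}$.

If the formula is satisfiable, then $\Phi(Q^*)\ge L-L^{0.99}$. Since $\Phi$ vanishes at point masses, taking $U=X$ in (1) gives $C_s\ge\max_Q\Phi(Q)$. An algorithm distinguishing the two cases would therefore solve 3SAT within the excluded time. ∎
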